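# Robust Control Lyapunov-Value Functions and Exponential Stabilizability: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Herbert state that their robust control Lyapunov-value function (R-CLVF) exists exactly where a disturbed nonlinear system can be stabilized, at a prescribed exponential rate, to its smallest robust control invariant set. We show that this is false as stated: in a planar example the R-CLVF exists everywhere, but convergence is only polynomial. For bounded Lipschitz dynamics, we then prove the equivalence under either of two conditions near the invariant set. One is a linear lower bound on the R-CLVF, and the other is local exponential stabilizability. The original argument draws on both, and the second is necessary if the constants are to be locally uniform. The proof rests on one elementary lemma about switching strategies. It uses no dynamic programming principle, no viscosity solutions and no continuity of the R-CLVF.

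**Keywords:** Nonlinear systems, differential games, robust control, stability.

## I. INTRODUCTION

An autonomous system must often be brought to a target despite bounded inputs and unknown disturbances. Control Lyapunov functions certify that this can be done [2], but are hard to construct. Hamilton-Jacobi (HJ) reachability [3] instead computes certificates as values of differential games.

The control Lyapunov-value function [4] joins these approaches by amplifying a reachability cost with a factor $e^{\gamma s}$. Gong and Herbert [1] extend it to disturbed systems, where the target is the smallest robust control invariant set (SRCIS) of a point of interest. Their main result [1, Thm. 8] says that the R-CLVF exists if and only if the system is exponentially stabilizable to the SRCIS. It has since been used for reach-avoid-stabilize problems [5]. The only proof we know is that of [1]. It passes through two dynamic programming principles (DPPs), a Lipschitz estimate, a variational inequality (VI), a theorem on subdifferentials of viscosity solutions, and a comparison argument.

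Several earlier ideas enter our proof. Exponentially weighted suprema are classical in converse Lyapunov theory [6]. Reaching a neighborhood of the target and then applying a local controller is standard in Zubov's method, for control systems [7] and for games [8]. Concatenating non-anticipative strategies is the basic device of [9], and Lemma 3 below is close in spirit to the approximate invariance of leadership domains in [10]. The need for strict inequalities when passing from values to controls is discussed in [11]. No result of these papers, or of [1], is assumed.

The main contributions, all for bounded Lipschitz dynamics with a well-defined SRCIS, are:

1. We disprove [1, Thm. 8] as stated, with a system that meets all standing assumptions of [1]. The unrestricted statement therefore has no proof.
2. We give a short proof of the equivalence, at the prescribed rate and on the whole domain, under either a linear lower bound (E) or local stabilizability (L). Condition (L) is necessary for the locally uniform form of the conclusion.
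3. With neither condition, we show that stabilizability still implies existence, and that existence still implies approach to the SRCIS.
4. We derive the VI of [1] directly, with a corrected Hamiltonian, wherever the R-CLVF is locally bounded. We also derive its DPP when it is continuous on an open domain.

Section II fixes the setting. Section III proves the equivalence and states the DPP and VI, whose proofs are in the Appendix. Section IV gives the counterexamples.

## II. BACKGROUND

### A. Problem Formulation

Fix a norm on $\mathbb R^n$ and consider

$$\dot x=f(x,u,d),\qquad u\in\mathcal U,\quad d\in\mathcal D,\tag{1}$$

where $\mathcal U$ and $\mathcal D$ are nonempty compact subsets of Euclidean spaces. We assume:

- **(A1)** $f$ is continuous, and $L_f$-Lipschitz in $x$ uniformly in $(u,d)$.
- **(A2)** $\|f\|\le M$.

Time runs forward, so our horizon $T$ corresponds to the initial time $-T$ in [1]. Controls and disturbances are measurable signals on $[0,\infty)$. A *strategy* $\lambda$ maps controls to disturbances non-anticipatively: if $u=\hat u$ a.e. on $[0,s]$, then $\lambda[u]=\lambda[\hat u]$ a.e. on $[0,s]$. Restricting signals and strategies to $[0,T]$ does not change any finite-horizon value.

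Write $\xi(s)=\xi(s;x,u,\lambda)$ for the trajectory from $x$ driven by $u$ and $\lambda[u]$. By (A2) and Grönwall's inequality,

$$\|\xi(s)-x\|\le Ms,\qquad \|\xi(s;x,u,\lambda)-\xi(s;y,u,\lambda)\|\le e^{L_fs}\|x-y\|.\tag{2}$$

If the control has been fixed on $[0,a]$, the response of $\lambda$ to the remaining control is again a strategy after a time shift. We call it the *continuation* of $\lambda$.

### B. HJ Reachability and SRCIS

Given a point of interest $p$, put $h(x)=\|x-p\|$ and

$$V^\infty(x)=\sup_{T\ge0}\ \sup_\lambda\ \inf_u\ \max_{0\le s\le T}h(\xi(s)).$$

The definition of the SRCIS presupposes the following.

- **(A3)** $V^\infty$ is finite at some point.

By (2), $V^\infty$ is a supremum of continuous functions, and $V^\infty\ge h$. It therefore attains its minimum $m$ on a nonempty compact set $\mathcal I_m$, which is the SRCIS. Put

$$\ell(x)=h(x)-m,\qquad \rho(x)=\min_{a\in\mathcal I_m}\|x-a\|.$$

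Since $h\le m$ on $\mathcal I_m$, the triangle inequality gives

$$\ell\le\rho\le\ell+2m.\tag{3}$$

**Definition 1 (ROES).** Fix $\gamma>0$. The system is *exponentially stabilizable* from $x\notin\mathcal I_m$, with constant $c$, if for every $T$ and every $\lambda$ some control achieves

$$\rho(\xi(s))\le c\,e^{-\gamma s}\rho(x),\qquad 0\le s\le T.\tag{4}$$

The region of exponential stabilizability $\mathcal D_{\rm ROES}$ is the set of $x\notin\mathcal I_m$ for which such a $c$ exists.

This is [1, Def. 2] as it is used in the proof of [1, Lemma 4]: the rate is prescribed, and $c$ is independent of $T$ and $\lambda$. If $c$ could depend on $T$, every $x\notin\mathcal I_m$ would qualify. Remark 2 treats a single control on $[0,\infty)$.

## III. ROBUST CONTROL LYAPUNOV-VALUE FUNCTIONS

Throughout this section (A1)–(A3) hold and $\gamma>0$.

### A. TV-R-CLVF and R-CLVF

**Definition 2.** The cost, the time-varying R-CLVF and the R-CLVF are

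$$J_\gamma(x,T,u,\lambda)=\max_{0\le s\le T}e^{\gamma s}\ell(\xi(s)),$$

$$V_\gamma(x,T)=\sup_\lambda\inf_uJ_\gamma(x,T,u,\lambda),\qquad V_\gamma^\infty(x)=\lim_{T\to\infty}V_\gamma(x,T).$$

The limit is nondecreasing and may be $+\infty$. The R-CLVF *exists* on a set if that set is contained in $\mathcal D_\gamma=\{V_\gamma^\infty<\infty\}$.

**Lemma 1.** Each $V_\gamma(\cdot,T)$ is continuous, $V_\gamma^\infty\ge\ell$, and $\{V_\gamma^\infty\le0\}=\mathcal I_m$. For every $r>0$ there is $\varepsilon_r>0$ such that $V_\gamma^\infty\ge\varepsilon_r$ on $\{\rho\ge r\}$.

*Proof.* Continuity follows from (2), and $V_\gamma^\infty\ge\ell$ follows by taking $T=0$. The positive parts of the costs satisfy $J_0^+\le J_\gamma^+\le e^{\gamma T}J_0^+$. Hence $V_\gamma(x,T)\le0$ if and only if $V_0(x,T)\le0$. This holds for all $T$ exactly when $V^\infty(x)\le m$. Finally, $V_\gamma^\infty$ is lower semicontinuous, and it is positive on the compact set $\{\rho\ge r,\ V_\gamma^\infty\le1\}$. ∎

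**Lemma 2 (Existence of the R-CLVF).** $\mathcal D_{\rm ROES}\cup\mathcal I_m\subseteq\mathcal D_\gamma$.

*Proof.* By (3) and (4), $V_\gamma(x,T)\le c\rho(x)$ for $x\in\mathcal D_{\rm ROES}$ and all $T$. Lemma 1 covers $\mathcal I_m$. ∎

### B. From the R-CLVF to Exponential Stabilizability

The next lemma carries the whole argument. If the state ever visits a point of large value, the disturbance can change strategy there and collect that value. A good reply to this threat must avoid such points.

**Lemma 3 (Avoidance).** Let $V_\gamma^\infty(x)<C$. Let $F\subseteq[0,T]\times\mathbb R^n$ be closed, with $e^{\gamma s}V_\gamma^\infty(z)\ge C$ for all $(s,z)\in F$. Then for every $\lambda$ there is a control such that $(s,\xi(s))\notin F$ for all $s\in[0,T]$.

*Proof.* By (2) we may discard the points with $\|z-x\|>MT$, so assume $F$ is compact. Fix $b$ with $V_\gamma^\infty(x)<b<C$. The open sets $\{(s,z):e^{\gamma s}V_\gamma(z,\theta)>b\}$ increase with $\theta$ and cover $F$, so one of them contains $F$. Fix that $\theta$. For each $(s,z)\in F$ choose a strategy $\mu_{s,z}$ with

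$$e^{\gamma s}J_\gamma(z,\theta,v,\mu_{s,z})>b\quad\text{for every control }v.\tag{5}$$

Let $\tau(u)$ be the first time at which $(s,\xi(s;x,u,\lambda))\in F$, or $\infty$ if there is none. Let $\lambda'$ follow $\lambda$ until $\tau=\tau(u)$, and then play $\mu_{\tau,\xi(\tau)}$ against $u(\tau+\cdot)$.

The map $\lambda'$ is a strategy. Indeed, two controls that agree a.e. on $[0,s]$ have the same $\lambda$-trajectory there. So either neither triggers the switch by time $s$, or both trigger it at the same time and state.

Since $V_\gamma(x,T+\theta)<b$, some $u$ has $J_\gamma(x,T+\theta,u,\lambda')<b$. If $\tau(u)\le T$, then (5) makes the cost on $[\tau,\tau+\theta]$ exceed $b$, a contradiction. Hence $\tau(u)=\infty$. ∎

**Lemma 4 (Approach to the SRCIS).** For $x\in\mathcal D_\gamma$ and $r>0$ there is $T_0$ with the following property. For every $T\ge T_0$ and every $\lambda$, some control achieves $\rho(\xi(s))<r$ on $[T_0,T]$.

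*Proof.* Take $C>V_\gamma^\infty(x)$ and $T_0\ge0$ with $e^{\gamma T_0}\varepsilon_r\ge C$. Apply Lemma 3 to $F=[T_0,T]\times\{\rho\ge r\}$. ∎

Section IV shows that an exponential rate requires more. We use either of two conditions near $\mathcal I_m$.

- **(E)** There are $r,\kappa>0$ such that $\rho(z)\le\kappa V_\gamma^\infty(z)$ whenever $0<\rho(z)\le r$.
- **(L)** There are $r>0$ and $c_0\ge1$ such that the system is exponentially stabilizable, with constant $c_0$, from every $z$ with $0<\rho(z)\le r$.

**Lemma 5.** Under (E) or (L), $\mathcal D_\gamma\setminus\mathcal I_m\subseteq\mathcal D_{\rm ROES}$. Under (L), moreover, $\mathcal D_\gamma$ is open, and for each compact $K\subseteq\mathcal D_\gamma$ one constant $c$ serves all of $K\setminus\mathcal I_m$.

*Proof.* *Assume (E).* On $\{\rho\ge r\}$, Lemma 1 and (3) give $\rho\le(1+2m/\varepsilon_r)V_\gamma^\infty$. After enlarging $\kappa$, we thus have $\rho\le\kappa V_\gamma^\infty$ everywhere outside $\mathcal I_m$. For $x\in\mathcal D_\gamma\setminus\mathcal I_m$, apply Lemma 3 with

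$$C=2V_\gamma^\infty(x),\qquad F=\{(s,z):0\le s\le T,\ \rho(z)\ge\kappa Ce^{-\gamma s}\}.$$

This gives (4) with $c=\kappa C/\rho(x)$.

*Assume (L).* Let $x\in\mathcal D_\gamma$. By Lemma 4 there is $T_0$ such that every $\lambda$ admits a control $u$ with $\rho(\xi(T_0))<r/2$. By (2), the same control gives $\rho(\xi(T_0))<r$ from every initial state $y$ with $\|y-x\|<\delta:=re^{-L_fT_0}/2$.

Keep using $u$ until the first time $a\ge T_0$, if any, at which $\rho(\xi(a))=re^{-\gamma(a-T_0)}$. Then switch to the control that (L) provides against the continuation of $\lambda$. For any prescribed horizon $T$, this gives

$$\rho(\xi(s))\le c_0re^{-\gamma(s-T_0)},\qquad T_0\le s\le T.$$

On $[0,T_0]$ we have $\rho(\xi(s))\le\rho(x)+\delta+MT_0$. Hence $\rho(\xi(s))\le B_xe^{-\gamma s}$ on $[0,T]$, with $B_x$ independent of $y$, $T$ and $\lambda$.

Every such $y\notin\mathcal I_m$ is therefore in $\mathcal D_{\rm ROES}$, with $c=B_x/\rho(y)$. By Lemma 2, $\mathcal D_\gamma$ is open. Finally, cover $K$ by finitely many of these balls. Use the constant $c_0$ where $\rho\le r$, and the largest $B_x/r$ elsewhere. ∎

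**Theorem 6.** Assume (A1)–(A3) and let $\gamma>0$.

1. Suppose (E) or (L) holds, and let $\Omega\subseteq\mathbb R^n$. The system is exponentially stabilizable to $\mathcal I_m$ at rate $\gamma$ from every point of $\Omega\setminus\mathcal I_m$ if and only if the R-CLVF exists on $\Omega$. That is,
$$\mathcal D_{\rm ROES}=\mathcal D_\gamma\setminus\mathcal I_m.$$
2. Let $\Omega$ be an open set containing $\mathcal I_m$. The system is exponentially stabilizable from $\Omega\setminus\mathcal I_m$, with one constant for each compact subset of $\Omega$, if and only if the R-CLVF exists on $\Omega$ and (L) holds.

*Proof.* Combine Lemmas 2 and 5. For the necessity of (L) in part 2, note that $\{\rho\le r\}$ is a compact subset of $\Omega$ for small $r$. ∎

**Remark 1 (Relation to the original argument).** The proof of [1, Lemma 7] asserts (E), on the grounds that $V_\gamma^\infty/\rho$ has a positive minimum on compact sets. This is the gap: the quotient is undefined on $\mathcal I_m$ and can tend to zero there. That proof also uses the continuity claimed in [1, Prop. 2], which assumes that $\gamma$ does not exceed an achievable stabilization rate. Condition (L) is a local form of that assumption. Theorem 6 needs only one of the two.

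Condition (E) is automatic when $\mathcal I_m$ is the whole ball $\{h\le m\}$, because then $\rho=\ell\le V_\gamma^\infty$ outside $\mathcal I_m$. In that case, which includes $\mathcal I_m=\{p\}$, the equivalence holds with no extra hypothesis.

**Remark 2 (One control for all time).** If (L) holds with $T=\infty$, the proof of Lemma 5 gives (4) with $T=\infty$ without change.

Alternatively, suppose that $\mathcal D_\gamma$ is open and $V_\gamma^\infty$ is continuous on it, as asserted in [1]. Then $\{(s,z):0\le s\le1,\ e^{\gamma s}V_\gamma^\infty(z)\ge C\}$ is closed. Given $C>V_\gamma^\infty(x)$, apply Lemma 3 to this set. Apply it again from $\xi(1)$, with the constant $Ce^{-\gamma}$ and the continuation of $\lambda$, and so on. The concatenated control satisfies $V_\gamma^\infty(\xi(s))<Ce^{-\gamma s}$ for all $s\ge0$. Under (E), this gives (4) with $T=\infty$.

### C. DPP and VI

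Theorem 6 does not use the DPP or the VI of [1, Thms. 5 and 6]. Since they are of independent interest, we record versions with short proofs. Put

$$S_\delta\psi(x)=\sup_\lambda\inf_u\max\{J_\gamma(x,\delta,u,\lambda),\ e^{\gamma\delta}\psi(\xi(\delta))\},\qquad H(x,q)=\min_{u\in\mathcal U}\max_{d\in\mathcal D}q\cdot f(x,u,d).$$

**Theorem 7.** Assume (A1)–(A3) and let $\gamma>0$.

1. If $\mathcal D_\gamma$ is open and $V_\gamma^\infty$ is continuous on it, then $V_\gamma^\infty=S_\delta V_\gamma^\infty$ on $\mathcal D_\gamma$ for all $\delta\ge0$.
2. On any open set where $V_\gamma^\infty$ is locally bounded, it is a possibly discontinuous viscosity solution of
$$\max\{\ell(x)-V,\ H(x,DV)+\gamma V\}=0.\tag{6}$$

Part 2 has the usual meaning [12], with the sign convention of [1]. Evaluated on a $C^1$ test function, the left side of (6) is nonnegative where the test function touches the upper semicontinuous envelope of $V_\gamma^\infty$ from above. It is nonpositive where the test function touches $V_\gamma^\infty$ from below.

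*Proof.* See the Appendix. ∎

The Hamiltonian in [1] is $\max_d\min_u q\cdot f$. It equals $H$ under Isaacs' condition, for instance for control- and disturbance-affine systems. Section IV-C shows that it cannot replace $H$ in general.

## IV. EXAMPLES

All three examples use $p=0$. In the first two, $d\in[-1,1]$ and the control does not enter the dynamics.

### A. A Global R-CLVF Without Exponential Convergence

Use the maximum norm on $\mathbb R^2$. Let $\varphi(y)=e^{-1/y^2}$ with $\varphi(0)=0$, and let $\chi(x)=\max\{1,\|x\|/2\}^{-3}$. Consider

$$\dot x_1=\chi(x)\big(2(d-x_1)+\varphi(x_2)\big),\qquad \dot x_2=-\tfrac12\chi(x)\,x_2^3.\tag{7}$$

**Proposition 1.** System (7) satisfies the standing assumptions of [1]. Its SRCIS is $[-1,1]\times\{0\}$, and $\mathcal D_\gamma=\mathbb R^2$ for $0<\gamma\le1$. Yet no trajectory with $x_2(0)\ne0$ converges to the SRCIS at any positive exponential rate.

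*Proof.* The vector field is bounded and Lipschitz, and it vanishes at $x=0$, $d=0$. When $\|x\|\ge2$, each coordinate of largest modulus moves toward zero with speed at least $\chi(x)$. Thus every square $\{\|x\|\le R\}$ with $R\ge2$ is invariant under all disturbances. In particular, every point lies in a compact robust invariant set, as [1] requires. Also, every trajectory from $x$ enters $Q=\{\|x\|\le2\}$ within time $\|x\|/\chi(x)$.

In $Q$ we have $\chi=1$. Setting $w=x_1-\varphi(x_2)$, we find

$$x_2(s)=\frac{x_2(0)}{\sqrt{1+x_2(0)^2s}},\qquad \varphi(x_2(s))=\varphi(x_2(0))e^{-s},\qquad \dot w=2(d-w).$$

For $d\equiv1$ this gives

$$x_1(s)=1+(w(0)-1)e^{-2s}+\varphi(x_2(0))e^{-s}.$$

This tends to $1$, and it eventually exceeds $1$ if $x_2(0)\neq0$. So $V^\infty\ge1$ on $Q$, with strict inequality when $x_2\ne0$. Outside the unit square, $V^\infty\ge h>1$. The segment $[-1,1]\times\{0\}$ is invariant under all disturbances. Hence $m=1$, and this segment is $\mathcal I_m$.

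For any trajectory starting in $Q$, we have $|w(0)|\le3$, and so $|w(s)|\le1+2e^{-2s}$. Also $|x_2(s)|\le\min\{2,s^{-1/2}\}$. It follows that $\ell(\xi(s))\le3e^{-s}$. Thus $V_\gamma^\infty\le3$ on $Q$ for $\gamma\le1$, and the bound on the entrance time makes $V_\gamma^\infty$ finite everywhere.

Finally, if $x_2(0)\ne0$, then $x_2$ never vanishes and $\rho(\xi(s))\ge|x_2(s)|\sim s^{-1/2}$, whatever the disturbance. ∎

This contradicts [1, Thm. 8], even if the rate and the constant may depend on the initial state and the strategy. Multiplying (7) by a positive constant gives a counterexample for any prescribed $\gamma$. The failure of (E) is explicit: for $|y|\le1$ we have $V_1^\infty(1,y)\le e^{-1/y^2}$, while $\rho(1,y)=|y|$.

### B. A Linear System

The prescribed rate can fail even for linear dynamics. Use the Euclidean norm and

$$\dot x_1=3(d-x_1),\qquad \dot x_2=-x_2$$

on the invariant disc $\|x\|\le2$. Outside the disc, multiply the field by $2/\|x\|$ to satisfy (A2).

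For $d\equiv1$ we have $\|\xi(s)\|^2=1+x_2(0)^2e^{-2s}+O(e^{-3s})$. As before, this gives $m=1$ and $\mathcal I_m=[-1,1]\times\{0\}$. Every trajectory in the disc satisfies $\|\xi(s)\|^2\le1+7e^{-2s}$, so the R-CLVF exists there for $\gamma=2$. However, $\rho(\xi(s))\ge|x_2(0)|e^{-s}$, so no rate above $1$ is achieved when $x_2(0)\neq0$.

For $\gamma\le1$, condition (L) holds with $c_0=1$, and Theorem 6 applies.

### C. The Order of Minimization and Maximization

Let $\sigma(x)=\max\{-1,\min\{1,x\}\}$, $\gamma=1$, and

$$\dot x=-\sigma(x)\big(2-(u-d)^2\big),\qquad u,d\in[-1,1].$$

Here $m=0$. The control $u\equiv0$ makes the bracket at least $1$. The strategy that plays $d=-1$ when $u\ge0$, and $d=1$ otherwise, makes it at most $1$. By scalar comparison, the value is that of $\dot x=-\sigma(x)$, so $V_1^\infty(x)=e^{x-1}>\ell(x)$ for $x>1$.

This smooth function satisfies (6) on $(1,\infty)$. With $\max_d\min_u$ in place of $H$, the second entry of (6) equals $-e^{x-1}$, and the VI fails.

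## V. CONCLUSIONS

Finiteness of the R-CLVF controls the distance to the ball $\{h\le m\}$, which can be much smaller than the distance to the SRCIS. For this reason the equivalence in [1] fails without a further hypothesis. Under either (E) or (L), it follows from a single avoidance lemma.

If neither condition can be checked, one can replace $\ell$ by $\rho$ in Definition 2 once the SRCIS has been computed. Directly from Definition 1, the resulting function is finite at $x\notin\mathcal I_m$ exactly when $x\in\mathcal D_{\rm ROES}$.

## APPENDIX

### Proof of Theorem 7

Write $V=V_\gamma^\infty$. The cost on $[0,\delta+T]$ is the maximum of the cost on $[0,\delta]$ and $e^{\gamma\delta}$ times the cost of the shifted tail. Therefore

$$V_\gamma(\cdot,\delta+T)=S_\delta V_\gamma(\cdot,T).\tag{8}$$

For "$\le$", optimize the tail of the control against the continuation of $\lambda$. For "$\ge$", let $\lambda$ switch at time $\delta$ to an $\varepsilon$-optimal strategy for the state $\xi(\delta)$. Since $S_\delta$ is monotone, (8) implies $V\le S_\delta V$.

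*Part 1.* Given $C>V(x)$, apply Lemma 3 to the closed set $\{(s,z):0\le s\le\delta,\ e^{\gamma s}V(z)\ge C\}$. Since $\ell\le V$, this gives $S_\delta V(x)\le C$. Let $C\downarrow V(x)$.

*Part 2.* For $\phi\in C^1$, put $G_\delta\phi(x)=\sup_\lambda\inf_ue^{\gamma\delta}\phi(\xi(\delta))$. Uniformly over all signals,

$$\phi(\xi(\delta))=\phi(x)+\int_0^\delta D\phi(x)\cdot f(x,u(s),d(s))\,ds+o(\delta).$$

A constant control keeps the integrand at most $H(x,D\phi(x))$. For any $\varepsilon>0$, uniform continuity gives a finitely valued Borel map $d_\varepsilon:\mathcal U\to\mathcal D$ such that the strategy $d(s)=d_\varepsilon(u(s))$ keeps it at least $H(x,D\phi(x))-\varepsilon$. Hence

$$G_\delta\phi(x)=\phi(x)+\delta\big(H(x,D\phi(x))+\gamma\phi(x)\big)+o(\delta).\tag{9}$$

Suppose $\phi$ touches the upper envelope of $V$ from above at $x$. If $\ell(x)\ge\phi(x)$, there is nothing to prove, so assume $\ell(x)<\phi(x)$. For small $\delta$ and $y$ near $x$, we have $V(y)\le S_\delta V(y)\le S_\delta\phi(y)$. The function $S_\delta\phi$ is continuous near $x$ by (2). Taking the upper limit as $y\to x$ gives

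$$\phi(x)\le S_\delta\phi(x)\le\max\{\ell(x)+O(\delta),\ G_\delta\phi(x)\}.$$

Thus $\phi(x)\le G_\delta\phi(x)$ for small $\delta$, and (9) yields $H+\gamma\phi\ge0$ at $x$.

Suppose instead that $\phi(x)=V(x)$ and $\phi\le V$ on a closed ball $B$ of radius $R$ about $x$. Then $\ell(x)\le\phi(x)$. For $\varepsilon>0$, the open sets $\{V_\gamma(\cdot,T)>\phi-\varepsilon\}$ increase with $T$ and cover $B$, so one of them contains $B$. For that $T$ and $M\delta\le R$, (8) gives

$$\phi(x)\ge V_\gamma(x,\delta+T)\ge G_\delta\phi(x)-e^{\gamma\delta}\varepsilon.$$

Let $\varepsilon\to0$ and then use (9) to obtain $H+\gamma\phi\le0$ at $x$. ∎
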